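# Simplified $n$ player Kuhn poker can have exponentially many equilibrium solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full street Kuhn poker for $n$ players, with a deck that consists of A, K, Q and $n-2$ dead jacks. For $n=3$ this is Billingham's simplified game, in which three distinct equilibrium solutions can coexist. For all sufficiently large $n$, we show that there is a sharp transition as the pot size, $P$, passes $p_*n$, where $p_*\approx2.1643$. If $P$ exceeds $p_*n$ by at least a fixed constant, nobody checks with A at equilibrium. If $P=p_*n-d$, with $d$ between a fixed constant and a small fixed fraction of $n$, there are at least $2^{d/2}$ equilibrium solutions that lie in different connected components and give different expected profits. They arise from a chaotic, piecewise linear map that approximately links the strategies used in neighbouring seats.

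## 1 Introduction

In [1], Billingham found all the equilibrium solutions of full street, three player Kuhn poker under the rule that the weakest card, J, may only check and fold. Three solutions coexist in each of three ranges of the pot size, $P$, and sandbagging (checking with A) disappears once $P$ exceeds about $4.41$. Three solutions also coexist in the smaller game of [2], and up to twenty four were found numerically in [3] by enlarging the deck. Continuous families of equilibria occur in [4]. All of these games have three players.

The dead card has another use. By adding one jack for each new player, we can enlarge the table without introducing any new kind of decision. In this paper we ask who sandbags at a large table, and whether the number of equilibria stays small.

Let $\theta_*\approx0.462047$ be the root in $(0,\frac12)$, which we will show is unique, of
$$(1-\theta-\theta^2)(1-\theta+\theta^2)^{1/(1-\theta)}=(1-\theta)^2-\theta^3,\tag{1}$$
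and let $p_*=1/\theta_*$. The following result holds for the game defined in Section 2.

**Theorem.** *There are constants $\kappa,\gamma>0$ such that the following statements hold for all sufficiently large $n$, with $d=p_*n-P$.*

*(i) If Player $i$ sandbags in some equilibrium solution, then $i\le\kappa(d+\kappa)$. In particular, nobody sandbags when $d\le-\kappa$, and the bluffing frequencies are then unique for all but finitely many $P$.*

*(ii) If $\kappa\le d\le\gamma n$, somebody sandbags in every equilibrium solution. There are at least $2^{d/2}$ solutions that lie in different connected components of the set of equilibria and have different vectors of expected profits.*

*(iii) If $\kappa\le d\le\gamma n$, there is an equilibrium solution in which some player earns less than the player who acts immediately before her.*

Taking $d=\gamma n$ gives a number of components that is exponential in $n$. Part (iii) contrasts with the profits found in [1], although a reversal of positional advantage was seen numerically for larger decks in [3].

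Exponentially many equilibria are known in games where only neighbouring players interact, for example [5]. Here every player interacts with every other, and the relation between neighbours has to be extracted from the equilibrium conditions. We borrow two ideas. One is to regard the stationary states of a chain as orbits of a map, as in [6]. The other is that covering relations between intervals survive multidimensional perturbations (see [7]). The only external theorem that we need is Brouwer's.

Section 2 gives the rules. In Section 3 we derive the equilibrium conditions and prove (i). In Section 4 we reduce these conditions to a perturbed difference equation and prove (ii) and (iii).

## 2 Simplified $n$ player Kuhn poker

There are $n\ge3$ players and $n+1$ cards, namely A $>$ K $>$ Q and $n-2$ copies of a lower card, J. Each player receives one card at random, so one card is undealt. The pot contains $P$ units. Players $1,\dots,n$ in turn either check or bet one unit. As soon as Player $i$ bets, the others call or fold in the order $i+1,\dots,n,1,\dots,i-1$. We call them the *responders*, and number them from $1$ to $n-1$ in this order. The best unfolded card takes the pot and the bets. A player with J can neither bet nor call.

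We remove the same dominated choices as in [1]. A player with A always calls, and Player $n$ always bets with A. A player with Q never calls. A player with K never calls after another call, and never bets, because checking and then calling does at least as well.

Player $i$ bets with A at frequency $a_i$, where $a_n=1$, and bluffs with Q at frequency $b_i$. If Player $i$ has bet and nobody has called yet, Player $j$ calls with K at frequency $c_{ij}$. A *profile* is a choice of all these frequencies, and an *equilibrium solution* is a profile that is a Nash equilibrium. Player $i$ *sandbags* if $a_i<1$, and is *silent* if $a_i=0$.

## 3 Equilibrium solutions

### 3.1 The equilibrium conditions

Write $N=n-1$ and $\theta=N/(P+1)$, and define
$$\alpha_i=\sum_{k<i}a_k,\qquad R_i=N-\sum_{k<i}b_k,\qquad \phi_i=\theta(n-\alpha_i),\qquad C_i=N-\phi_i .$$
After a bet by Player $i$, give Player $k$ the *weight* $1$ if $k>i$ and $1-a_k$ if $k<i$. Let $W_{ij}$ be the total weight of those who respond after Player $j$, and let $T_{ij}$ be the sum of $c_{ik}$ over those who respond before her. Put $R_{ij}=R_i$ for $j>i$ and $R_{ij}=R_i+b_j$ for $j<i$.

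There are $(n+1)nN$ equally likely placements of A, K and Q. We sum over these, measuring profit relative to a hand in which everybody checks.

- If Player $j$ holds K and always folds, she loses $P$ whenever A is undealt and somebody bluffs. Calling Player $i$ gains $P+1$ against a bluff when A is undealt. It loses one unit if the bettor or a later responder holds A. The net gain from calling is $g_{ij}=b_i(P+1-W_{ij})-a_iR_{ij}$.
- If Player $i$ bluffs, she gains $NP-(P+1)\sum_jc_{ij}$ from the placements with A undealt, and loses $N(N-\alpha_i)$ from the others.
- If Player $i$ holds A, she collects $b_k(N+T_{ki})$ from each earlier bluffer $k$ and the intervening callers. If nobody has bet, betting and checking earn respectively
$$X_i=\sum_{j\ne i}c_{ij}R_{ij},\qquad Y_i=\sum_{k>i}b_k(N+T_{ki}).$$

The expected profits, $E_i$, therefore satisfy
$$\begin{aligned}(n+1)nN\,E_i={}&\sum_{k<i}b_k(N+T_{ki})+a_iX_i+(1-a_i)Y_i\\&+(P+1)b_i\Big(C_i-\sum_{j\ne i}c_{ij}\Big)+\sum_{k\ne i}(c_{ki}g_{ki}-Pb_k).\end{aligned}\tag{2}$$
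For $n=3$ these are equations (1) to (3) of [1]. With $\tau_{ij}=R_{ij}/(P+1-W_{ij})$ and $V_i=X_i-Y_i$, a profile with $P\geq N$ is an equilibrium solution precisely when:

1. $c_{ij}=1$ if $b_i>a_i\tau_{ij}$, and $c_{ij}=0$ if $b_i<a_i\tau_{ij}$.
2. $b_i=1$ if $\sum_jc_{ij}<C_i$, and $b_i=0$ if $\sum_jc_{ij}>C_i$.
3. For $i<n$, $a_i=1$ if $V_i>0$, and $a_i=0$ if $V_i<0$.

If $\theta>\frac12$ then $d>0.16n$, so (i) is trivial for large $\kappa$, and (ii) and (iii) do not apply for small $\gamma$. From now on we assume that $\theta\le\frac12$ and $n\ge16$. Every profile then has
$$0<C_i<N,\qquad 0<\tau_{ij}<2\theta\le1 .$$

Conditions 1 and 2 have two immediate consequences.

- If $a_i=0$, then $b_i=0$, since otherwise every responder would call, contrary to condition 2. Hence $\sum_jc_{ij}\ge C_i$.
- If $a_i>0$, then $b_i=0$ would make every responder fold and $b_i=1$ would make every responder call. Both contradict condition 2, so $\sum_jc_{ij}=C_i$.

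In either case,
$$X_i\ge C_iR_i.\tag{3}$$

Call a profile *balanced* if for each $i$ there is a bluffing ratio $\beta_i$ such that
$$b_i=a_i\beta_i,\qquad\sum_jc_{ij}=C_i,\qquad c_{ij}=1\ \text{ if }\tau_{ij}<\beta_i,\qquad c_{ij}=0\ \text{ if }\tau_{ij}>\beta_i .$$
A balanced profile that satisfies condition 3 is an equilibrium solution. Conversely, any equilibrium solution can be balanced by resetting the responses to the silent players. This alters no $Y_i$, and alters $X_i$ only if Player $i$ is silent.

In a balanced profile, $\beta_i$ lies between the smallest and largest of the thresholds $\tau_{ij}$. Thus $b_i\le2\theta$ and $b_i\le(R_i+1)/n$. The second inequality gives $R_{n+1}+1\ge n(1-1/n)^n\ge n/4$, so that
$$N/5\le R_i\le N\qquad(1\le i\le n+1).\tag{4}$$
If $c_{ij}>0$ and $c_{ij'}<1$, then $\tau_{ij}\le\tau_{ij'}$, which implies that $R_i(W_{ij}-W_{ij'})\le2\theta(P+1)=2N$. Hence
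$$c_{ij}>0\ \text{ and }\ c_{ij'}<1\quad\Longrightarrow\quad W_{ij}-W_{ij'}\le10.\tag{5}$$
In poker terms, the bluffs are caught, up to a bounded error, by the players who are least likely to have A behind them.

### 3.2 The last player to sandbag

Let Player $i$ be the last to sandbag in an equilibrium solution. Put $x=i/N$ and $y=\alpha_{i+1}/N$, so that $0\le y\le x\le1$, and define
$$D(s)=(1-\theta)(1-s)+\theta y,\qquad\mu(s)=\frac{\theta}{1-\theta D(s)},$$
$$\rho(s)=\exp\Big(-\int_0^s\mu\Big)=\Big(\frac{1-\theta D(0)}{1-\theta D(s)}\Big)^{1/(1-\theta)}.\tag{6}$$
For $0\le s\le1-x$ we have $y\le D(s)\le1$. For $k>i$, put $s_k=(k-i-1)/N$. Then $C_k-(k-i-1)=ND(s_k)-\theta$.

Consider a bet by Player $k>i$. The last $k-i-1$ responders have weight zero. If they all call with frequency one, then $T_{ki}\le ND(s_k)$. If not, (5) shows that the responders who ever call have total weight at most $11$, so at most $\alpha_i+11$ of them precede Player $i$. In both cases,
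$$T_{ki}\le ND(s_k)+11 .$$

One of the last $\lfloor C_k\rfloor+1$ responders sometimes folds, and the weight behind her is at most $ND(s_k)$. Therefore $b_k\le(R_k+1)\mu(s_k)/N$, and so
$$R_k\ge R_{i+1}\rho(s_k)-O(1).$$

Since $b_k=R_k-R_{k+1}$, summation by parts gives
$$Y_i\le NR_{i+1}\{1+D(0)\}-NR_{n+1}\{1+D(1-x)\}-(1-\theta)\sum_{k=i+2}^nR_k+O(N).$$
By (3), $X_i\ge NR_{i+1}D(0)-O(N)$. Hence $V_i\ge NR_{i+1}\Phi-O(N)$, where
$$\Phi(x,y)=-1+\rho(1-x)\{1+D(1-x)\}+(1-\theta)\int_0^{1-x}\rho .$$
All the implied constants are absolute. As $V_i\le0$, it follows from (4) that $\Phi(x,y)\le O(1/N)$.

To bound $\Phi$ from below, regard it as a function of $D_0=1-\theta+\theta y$ and $D_1=(1-\theta)x+\theta y$. From (6),
$$\frac{\partial\Phi}{\partial D_0}=1-\frac{\mu(0)(1+\Phi)}{1-\theta},\qquad\frac{\partial\Phi}{\partial D_1}=\frac{\mu(1-x)\rho(1-x)(1+D_1)}{1-\theta}.$$
Since $D_1\le x$, we have $(1-\theta D_0)/(1-\theta D_1)\ge1-\theta(1-\theta)\ge\frac34$, and so $\rho(1-x)\ge\frac9{16}$. Also $\theta\le\mu\le\zeta$, where $\zeta=\theta/(1-\theta)\le1$. Along the ray $(\sigma x,\sigma y)$, $0\le\sigma\le1$, we therefore have
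$$\frac{d\Phi}{d\sigma}+\frac{\theta y\mu(0)}{1-\theta}\Phi\ \ge\ \theta\Big\{y(1-2\zeta)+\frac9{16}(x+\zeta y)\Big\}\ \ge\ \frac{\theta(9x-7y)}{16}\ \ge\ \frac{\theta x}8 .$$
The coefficient of $\Phi$ lies in $[0,1]$. Integrating, and writing $F(\theta)=\Phi(0,0)$, we obtain
$$NF(\theta)+\tfrac18\theta i\le O(1).\tag{7}$$

Taking $y=0$ in (6),
$$F(\theta)=-1+\rho(1)+(1-\theta)\int_0^1\rho=\frac{(1-\theta)^2-\theta^3-(1-\theta-\theta^2)(1-\theta+\theta^2)^{1/(1-\theta)}}{\theta^2}.\tag{8}$$
Because $\mu$ increases with $\theta$, the first expression shows that $F'\le-\frac9{16}$ on $[0,\frac12]$. Since $F(0)=1$ and $F(\frac12)=-\frac1{16}$, equation (1) has exactly one root in $(0,\frac12)$.

For large $n$, (7) is impossible if $\theta\le\frac14$. For $\theta\ge\frac14$, the identity
$$N(\theta-\theta_*)=\theta\theta_*(d-p_*-1)\tag{9}$$
shows that $-NF(\theta)$ is $d-p_*-1$ multiplied by a factor that lies between two positive constants. Thus (7) gives $i\le\kappa(d+\kappa)$ for large enough $\kappa$.

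Finally, suppose that nobody sandbags. For all but finitely many $P$, no $C_i$ is an integer. Then $b_i$ is the $\lceil C_i\rceil$th smallest of the $\tau_{ij}$, which depend only on $b_1,\dots,b_{i-1}$. This proves (i).

## 4 A difference equation for the betting frequencies

In this section, $\mu$ and $\rho$ denote the functions (6) with $y=0$ and $\theta=\theta_*$. Note that $\mu(1)=\theta_*$ and $\mu'=-(1-\theta_*)\mu^2$. We will need the constants
$$\mu_0=\mu(0)\approx0.6149,\qquad\rho_1=\rho(1)\approx0.5879,\qquad u=\theta_*-(1-\theta_*)\mu_0=\theta_*^2\mu_0\approx0.1313,$$
$$\lambda=\frac{2-\theta_*}{\theta_*^2}\approx7.204,\qquad\eta=\frac{1-\rho_1}u\approx3.139,\qquad q=\frac{1-(1-\theta_*)\rho_1}{\theta_*+\mu_0}\approx0.635,$$
and $\omega=1+\lambda-\eta\approx5.065$. They satisfy $u(1+\lambda)=\theta_*+\mu_0$. From (8), $\theta_*^2F'(\theta_*)\approx-0.361$.

Let $\epsilon$ be a small constant, let $|\theta-\theta_*|\le\epsilon$, and let $L$ be an integer with $1\le L\le\epsilon N$. Call a balanced profile *regular* if $a_i=1$ for $i>L$, and $a_i\le0.95$ for all but at most $m$ of the seats $i\le L$. The integer $m\ge2$ is fixed in Section 4.4 and depends only on $\lambda$ and $\eta$. Implied constants depend only on $m$. We choose $\epsilon$ small after $m$, and then choose $\kappa$ large.

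### 4.1 Calling and bluffing frequencies

Consider a bet by Player $k$ in a regular profile. The folding frequencies $1-c_{kj}$ sum to $\phi_k\le\frac12(n-k+1+L)$. Put $\ell=n-k$ if $k\le L$, and $\ell=n-k+L$ otherwise, so that $\phi_k\le\ell$. Among the first $\ell$ responders, any $m'=m+201$ consecutive ones have total weight greater than $10$.

Let responder $p$ be the first who ever calls, so that $p\le\phi_k+1$. If $p+m'\le\ell$, then (5) shows that everybody from responder $p+m'$ onwards always calls, and hence $\phi_k\le p+m'$. If $p+m'>\ell$, this last inequality holds anyway. Thus $p=\phi_k+O(1)$, and
$$T_{ki}=(C_k-k+i)^++O(1)\qquad(i<k),\tag{10}$$
where $z^+=\max(z,0)$.

The ratio $\beta_k$ is at least the threshold of responder $p$. It is at most that of responder $p-1$, or at most the largest threshold if $p=1$. Consequently $H_k=R_k/\beta_k$ equals $P+1$ minus the weight behind responder $p$, with error $O(1)$. This gives
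$$H_k=Z(\alpha_k)-\alpha_{j(k)}+O(1),\qquad Z(\alpha)=\frac N\theta(1-\theta+\theta^2)+\theta+(1-\theta)\alpha,\tag{11}$$
where $j(k)=\max(1,\lfloor k-C_k\rfloor)=O(L)$.

Call seat $k$ *early* if $n-k\ge L+2m'+3$, and *late* otherwise. Seats $1,\dots,L+1$ are early. There are $O(L)$ late seats, and each has $\phi_k=O(L)$.

If $k$ is early, then $p+m'\le n-k$, so all the folding is done by Players $k+1,\dots,n$. Their thresholds are strictly decreasing, so they fold in order. For early $k$ and $i<k$, we therefore have the exact relations
$$c_{ki}=1,\qquad T_{ki}=C_k-k+i,\qquad H_k=Z(\alpha_k)+\xi_k.\tag{12}$$
Here $0\le\xi_k\le1$, and $\xi_k=\lceil\phi_k\rceil-\phi_k$ unless $\phi_k$ is an integer.

Since $R_{k+1}=R_k(1-a_k/H_k)$ and $H_k=N/\mu(k/N)+O(\epsilon N)$, we have, at every seat,
$$R_k=N\{\rho(k/N)+O(\epsilon)\},\qquad\beta_k=\mu(k/N)\rho(k/N)+O(\epsilon).\tag{13}$$

### 4.2 The incentive to bet with A

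For early $i$,
$$X_i=C_iR_i+N-R_i,\tag{14}$$
and for late $i$ this holds with error $O(L)$. Hence $X_{i+1}-X_i=\theta a_iR_i-C_ib_i+O(L)$. Also,
$$\begin{aligned}Y_i-Y_{i+1}&=b_{i+1}(N+C_{i+1}-c_{i+1,i})-\sum_{k>i+1}b_kc_{ki}\\&=(N+C_i)b_{i+1}-(R_i-R_{n+1})+O(L).\end{aligned}\tag{15}$$
Put $v_i=V_i/(uN)$. Using (13), we find that
$$v_{i+1}-v_i=a_i+\lambda a_{i+1}-\eta+O(\epsilon)\qquad(i\le L).\tag{16}$$
The term $-\eta$ arises because a later seat traps one more potential caller by sandbagging.

For $L<i<n$, the same calculation gives $u(v_{i+1}-v_i)=(\theta_*+\mu-1)\rho+\rho_1+O(\epsilon)$, with $\mu$ and $\rho$ evaluated at $i/N$. Since $\mu\geq\theta_*$ and $\rho_1>1-2\theta_*$,
$$v_{i+1}>v_i\qquad(L<i<n).\tag{17}$$

The errors in (16) could accumulate over $L$ seats, so we also need to compare profiles directly. Take two regular profiles with the same $n$, $P$ and $L$. Let $\delta$ denote the difference between their values of any quantity, and put $\Delta=\max_k|\delta\alpha_k|$ and $\epsilon'=\epsilon(1+\Delta)$.

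We first estimate $\delta R_k$, by dividing the sum $\log(R_k/N)=\sum_{l<k}\log(1-a_l/H_l)$ into three parts.

- For $l\le L$, the term is $-\int_{\alpha_l}^{\alpha_{l+1}}d\alpha/Z(\alpha)+O(N^{-2})$. Hence $N\delta\log R_k=-\mu_0\delta\alpha_k+O(\epsilon')$ for $k\le L+1$.
- For early $l>L$, the term changes by $N^{-2}\{\mu(l/N)^2+O(\epsilon)\}\{(1-\theta)\delta\alpha_{L+1}+\delta\xi_l\}$.
- For late $l$, (11) gives $\delta H_l=O(1+\Delta)$. These terms change by $O(\epsilon'/N)$ in total.

Let $\Xi_k$ be the sum of $\mu(l/N)^2\xi_l/N$ over early $l$ with $L<l<k$. Since $\mu'=-(1-\theta_*)\mu^2$, we obtain
$$\delta R_k=\rho(k/N)\{-\mu(k/N)\delta\alpha_k+\delta\Xi_k\}+O(\epsilon')\qquad(k\le n+1).\tag{18}$$

Now let $i\le L$. By (10) and (12),
$$Y_i=\sum_{k>i}b_k(N+C_k-k+i)+U_i+O(L),\qquad U_i=\sum_{k\text{ late}}b_k(k-i-C_k)^+ .$$
There are $O(L)$ terms in $U_i$. In each, $\delta b_k=O((1+\Delta)/N)$, while the second factor is $O(L)$ and changes by $O(\Delta)$. Thus $\delta U_i=O(\epsilon'N)$.

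Summing by parts, and using (14) and $C_{i+1}R_{i+1}-C_iR_i=uNa_i+O(\epsilon N)$, we have
$$V_i=-uNa_i-(N-1)R_{i+1}+(C_n+i-1)R_{n+1}+\sum_{k=i+2}^n(1-\theta a_{k-1})R_k-U_i+O(\epsilon N).\tag{19}$$
By (18), the changes in the second, third and fourth terms, divided by $N$, are respectively
$$\mu_0\delta\alpha_{i+1},\qquad\rho_1\delta\Xi_{n+1},$$
$$-(1-\theta_*)(1-\rho_1)\delta\alpha_{L+1}+\frac{1-\theta_*}N\sum_{k=1}^n\rho(k/N)\delta\Xi_k-\theta_*(\delta\alpha_{L+1}-\delta\alpha_{i+1}),$$
each with error $O(\epsilon')$. The last bracket comes from summing $\sum_{k=i+2}^{L+1}R_k\delta a_{k-1}$ by parts, since $R_k$ is monotonic and equal to $N+O(L)$ in this range. Adding these contributions gives
$$\delta(a_i+v_i)=(1+\lambda)(\delta\alpha_{i+1}-q\,\delta\alpha_{L+1})+\delta e+O(\epsilon')\qquad(i\le L),\tag{20}$$
where
$$e=\frac1u\Big\{\rho_1\Xi_{n+1}+\frac{1-\theta_*}N\sum_{k=1}^n\rho(k/N)\Xi_k\Big\}-e_0$$
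and $e_0$ is any constant.

The quantity $e$ is the accumulated effect of rounding the number of callers. It need not be small, but we can bound it. For consecutive early seats beyond $L$, we have $\phi_{l+1}=\phi_l-\theta$. If neither $\phi_l$ nor $\phi_{l+1}$ is an integer, then $\xi_l$ and $\xi_{l+1}$ differ by $\theta$ or $1-\theta$. Otherwise one of them equals $\theta$ or $1-\theta$. In each case, $\theta\le\xi_l+\xi_{l+1}\le2-\theta$.

Up to $O(\epsilon)$, therefore, $\Xi_k$ lies between $\theta_*/2$ and $1-\theta_*/2$ times $\int_0^{k/N}\mu^2$. Now $\int_0^1\mu^2=u/\theta_*$, and $\rho_1+(1-\theta_*)\int_0^1\rho=1$ because $F(\theta_*)=0$. It follows that $e$ lies within $O(\epsilon)$ of a fixed interval of length at most $(1-\theta_*)/\theta_*<1.17$. We choose $e_0$ to centre this interval at zero, so that
$$|e|\le0.6.\tag{21}$$

Lastly, consider a balanced profile in which nobody sandbags. It is regular with $L=1$. By (11), $R_k$ is within $O(1)$ of $N\rho(k/N)$, provided that $\rho$ is computed with $\theta$ in place of $\theta_*$. Equations (8) and (19) then give
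$$v_1=NF(\theta)/u+O(1).\tag{22}$$
By (9), this is negative for $d\ge\kappa$. This proves the first assertion of (ii).

### 4.3 The difference equation and its boundary condition

Write $[t]=\min(1,\max(0,t))$. Condition 3 says that $a_i=[a_i+v_i]$. We relax it by introducing a parameter $r$, which acts as a fee for betting with A in the first $L$ seats. A *trial solution* is a regular profile, together with a number $r$, such that the numbers $t_i=a_i+v_i-r$ satisfy
$$|t_i|\le10,\qquad|a_i-[t_i]|\le8\epsilon\qquad(i\le L).$$
By (16), a trial solution obeys the difference equation
$$t_i=f(t_{i+1})+O(\epsilon)\quad(i<L),\qquad f(t)=t+\eta-(1+\lambda)[t]=\begin{cases}t+\eta,&t\le0,\\ \eta-\lambda t,&0\le t\le1,\\ t-\omega,&t\ge1.\end{cases}\tag{23}$$

For two trial solutions, (20) with $i=1$ gives
$$\delta r+\delta f(t_1)=-q(1+\lambda)\delta\alpha_{L+1}+\delta e+O(\epsilon').$$
Subtracting this from (20) shows that
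$$(1+\lambda)\delta\alpha_{i+1}=\delta t_i-\delta f(t_1)+O(\epsilon')\qquad(i\le L).$$
Thus $\Delta=O(1)+O(\epsilon\Delta)$, so $\Delta=O(1)$ and $\epsilon'=O(\epsilon)$. Eliminating $\delta\alpha_{L+1}$, we find that
$$\delta\{r+(1-q)f(t_1)+qt_L-e\}=O(\epsilon).$$
There is therefore a number $\bar t_L$, depending only on $n$, $P$ and $L$, such that every trial solution with $0\le t_1\le1$ has
$$r=(1-q)\lambda\big(t_1-\tfrac12\big)+q(\bar t_L-t_L)+e+O(\epsilon).\tag{24}$$
Since $\frac12(1-q)\lambda>1.31$ and $q+0.6<1.24$, it follows from (21) that
$$\text{if }|t_L-\bar t_L|\le1,\text{ then }r<0\text{ when }t_1=0\text{ and }r>0\text{ when }t_1=1.\tag{25}$$
In poker terms, Player 1's betting frequency has enough influence to remove the fee, whichever orbit of (23) the other seats follow.

### 4.4 Construction of the solutions

We say that a closed interval $I$ *covers* $I'$ if the values of $f$ at the two ends of $I$ lie strictly on opposite sides of $I'$. A *chain* is a sequence of intervals, each of which covers the next. Let
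$$M=[0,0.95],\qquad S=[-3.5,-2].$$
Since $f(0)\approx3.14$ and $f(0.95)\approx-3.70$, the interval $M$ covers $M$, $S$ and $[0,1]$. Since $f(-3.5)\approx-0.36$ and $f(-2)\approx1.14$, the interval $S$ covers $M$ and $[0,1]$.

The map $f$ has the fixed point $t_*=\eta/(1+\lambda)\approx0.383$. The inverse of its middle branch contracts $[\eta-\lambda,\eta]$ towards $t_*$. Suppose that the orbit of a point $z$ reaches $t_*$ without meeting $0$ or $1$. Then any closed interval $I$ centred on $z$ has an iterate $f^\nu(I)$ that contains $M$ in its interior.

This gives a chain of $\nu$ steps from a subinterval of $I$ to $M$. To find it, work backwards from $M$, at each step choosing two interior points of $f^{j-1}(I)$ that are mapped to opposite sides of the interval already chosen inside $f^j(I)$.

We apply this, with intervals of radius $0.03$, to the four points
$$t_*+\omega-\eta\approx2.308,\quad t_*+2\omega-2\eta\approx4.233,\quad t_*+\omega\approx5.447,\quad t_*+2\omega-\eta\approx7.372 .$$
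Their orbits are
$$7.372\mapsto2.308\mapsto-2.757\mapsto t_*,\qquad4.233\mapsto-0.831\mapsto2.308,\qquad5.447\mapsto t_*.$$
We call the resulting chains *entry chains*. Every point of $[3,8.1]$ is within $0.97$ of one of the four points.

We also fix a fifth chain, using radius $0.005$ and the point $z\approx0.987$ of $(0,1)$ for which $f(z)=t_*+\omega-3\eta\approx-3.971$. Its orbit joins those above at $-0.831$. Let $m$ be two more than the total number of intervals in these five chains. Only finitely many covering relations are involved, so all of them hold with a fixed positive margin.

**From chains to trial solutions.** Let $I_L,\dots,I_1$ be a chain made from these intervals, with $I_1$ equal to $[0,1]$ or $\{1\}$, and with at most $m$ members other than $M$ and $S$. Consider the box of variables
$$t_i\in I_i\quad(i\le L),\qquad\beta_i\in[0,1],\qquad c_{ij}\in[0,1].$$
Set $a_i=[t_i]$ for $i\le L$, $a_i=1$ for $i>L$, $b_i=a_i\beta_i$ and $r_i=a_i+v_i-t_i$. Define a continuous vector field $G$ whose components are

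- $\beta_i-\tau_{ij}$ for the variable $c_{ij}$,
- $C_i-\sum_jc_{ij}$ for $\beta_i$,
- $-r_1$ for $t_1$,
- $\pm(r_{i+1}-r_i)$ for $t_{i+1}$, with the plus sign if $f$ is larger at the upper end of $I_{i+1}$ than at the lower end, and the minus sign otherwise.

Apply Brouwer's theorem to the map that adds $G$ and then projects onto the box. At a fixed point, a variable is at its upper end if its component is positive, and at its lower end if its component is negative.

At this point, $\beta_i=0$ would force every $c_{ij}$ to be zero, and $\beta_i=1$ would force every $c_{ij}$ to be one. Both give the wrong sign to the component for $\beta_i$. The profile is therefore balanced, and hence regular. By (16),
$$r_{i+1}-r_i=t_i-f(t_{i+1})+O(\epsilon).$$
Since $I_{i+1}$ covers $I_i$, the component for $t_{i+1}$ would point strictly inwards at either end of $I_{i+1}$. It must therefore vanish. All the $r_i$ are equal, and we have a trial solution with $a_i=[t_i]$ exactly.

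**The choice of $L$.** For each $L$, the chain $M,\dots,M,\{1\}$ gives a trial solution with $t_1=1$ and $0\le t_L\le1$. This is also a trial solution for $L+1$, with the same $r$, because (16) gives $t_{L+1}=t_L+\omega+O(\epsilon)$. Replacing $L$ by $L+1$ changes $e$ by $O(1/N)$. Thus (24) and (22) give
$$\bar t_{L+1}=\bar t_L+\omega+O(\epsilon)\quad(L+1\le\epsilon N),\qquad\bar t_1=\frac{NF(\theta)}{uq}+O(1).$$

Take $\gamma=\epsilon$ and $\kappa\le d\le\gamma n$. By (9), $|\theta-\theta_*|\le\epsilon$. The first $L$ for which $\bar t_L\ge3$ is
$$L=\Big\{\frac{\theta_*^2|F'(\theta_*)|}{uq\omega}+O(\epsilon)\Big\}d+O(1).$$
The fraction is approximately $0.855$, so $0.8d\le L\le0.9d$. This is within the range in which our estimates hold. We fix this value of $L$, for which $3\le\bar t_L\le8.1$.

**From trial solutions to equilibria.** Choose an entry chain $I_L,\dots,I_{L-\nu}=M$ such that every point of $I_L$ is within distance one of $\bar t_L$. Let $I_1=[0,1]$. Choose each of $I_2,\dots,I_{L-\nu-1}$ to be $M$ or $S$, with no two consecutive intervals equal to $S$. Every such choice is a chain.

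At the corresponding fixed point, (25) shows that $t_1$ is not an end of $I_1$, so $r=0$. Condition 3 therefore holds for $i\le L$. Since $t_L>2$, we have $a_L=1$ and $v_L>0$. Equations (16) and (17) then give $v_i>0$ for all $i>L$. The profile is therefore an exact equilibrium solution.

The number of choices is a Fibonacci number, and is at least $1.618^{L-\nu-2}$. As $1.618^{0.8}>1.46>\sqrt2$, this exceeds $2^{d/2}$ when $\kappa$ is large.

### 4.5 Connected components

For an arbitrary profile and $i\le L$, define the continuous function
$$\hat t_i=a_i+\frac{C_iR_i+N-R_i-Y_i}{uN}.$$
By (14), this equals $t_i$ for the solutions that we have constructed. For one of the chains just counted, let $\mathcal U$ be the set of equilibrium solutions with $a_i=1$ for $i>L$ and $\hat t_i\in I_i$ for $i\le L$. These sets are closed and nonempty, and different chains give disjoint sets. It remains to show that $\mathcal U$ is open in the set of equilibria.

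Take a solution in $\mathcal U$ and a seat $i\le L$. If $a_i>0$, then $Y_i\le X_i\le C_iR_i+N-R_i$, so $\hat t_i\ge a_i$. If $a_i<1$, then $Y_i\ge C_iR_i$ by (3), so $\hat t_i\le a_i+L/(uN)\le a_i+8\epsilon$. Thus
$$0\le[\hat t_i]-a_i\le8\epsilon .$$
After balancing, which alters no $\hat t_i$, the profile is a trial solution with $r=0$ and $t_i=\hat t_i$.

By (23) and (25), every $\hat t_i$ lies in the interior of $I_i$. By (16) and (17), $V_i>0$ for $i>L$, so all nearby equilibria also have $a_i=1$ for $i>L$. They therefore lie in $\mathcal U$, as required.

### 4.6 Expected profits

Consider a solution constructed as in Section 4.4, and two seats $i,i+1\le L$ with $t_i,t_{i+1}\le1$. For each of these players, the terms $aX+(1-a)Y$ in (2) reduce to $Y$. Also, $c_{kj}=T_{kj}=0$ for $k<j\le L$, because $\phi_k>L+1$. Since $c_{kj}g_{kj}=g_{kj}^+$ at equilibrium, (2) gives
$$(n+1)nN(E_{i+1}-E_i)=Nb_i+Y_{i+1}-Y_i+P(b_{i+1}-b_i)-g_{i+1,i}^++\sum_{k>i+1}(g_{k,i+1}^+-g_{ki}^+).$$
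Here $g_{i+1,i}^+=N\{(1-\theta_*)\mu_0a_{i+1}+O(\epsilon)\}$, and
$$g_{k,i+1}-g_{ki}=b_k(1-a_{i+1})-a_k(b_{i+1}-b_i).$$
By (12), both gains are nonnegative when $k$ is early. The late seats contribute $O(L)$. Using (13) and (15), we arrive at
$$\begin{aligned}n(n+1)(E_{i+1}-E_i)={}&2(1-\rho_1)-(p_*-2)\mu_0a_i\\&-\{1-\rho_1+(4-2\theta_*-p_*)\mu_0\}a_{i+1}+O(\epsilon).\end{aligned}\tag{26}$$
To three decimal places, the main terms are $0.824-0.101a_i-0.973a_{i+1}$.

Suppose that two of the chains counted above differ at seat $i+1$. For the one with $I_{i+1}=S$, we have $a_{i+1}=0$, and (26) exceeds $0.7$. For the one with $I_{i+1}=M$, (23) and $t_i\le1$ give $a_{i+1}\ge(\eta-1)/\lambda-O(\epsilon)>0.29$, and (26) is less than $0.6$. The profit vectors are therefore different, which completes the proof of (ii).

Finally, follow the entry chain by the fifth chain, whose first interval is covered by $M$, then by copies of $M$, and end with $[0,1]$. The construction in Section 4.4 gives an equilibrium solution with $0.98<t_{i+1}<1$ and $t_i<0$ for some $i$. Then (26) is less than $-0.1$, which proves (iii).

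## 5 Conclusions

We have extended the simplified game of [1] to a large table, keeping the same three live cards. Sandbagging disappears within a bounded number of bets of the pot size $p_*n$. Just below this size it is confined to the first $O(d)$ seats, but the sandbaggers can be arranged in exponentially many ways. If we classify solutions only by which players never, sometimes or always bet with A, then for $\kappa\le d\le\gamma n$ and large $n$ the number of classes lies between $2^{d/2}$ and $3^{\kappa(d+\kappa)}$. Its logarithm therefore has the exact order $d$. The apparent chaos in [1] belonged to a model of repeated play. Here chaos appears in the equilibrium conditions themselves, with the seat number taking the place of time.

We have not computed $\kappa$ or $\gamma$, so the proof does not tell us how large the table must be before this behaviour is visible. We also do not know whether the number of components is exponential for every fixed ratio $P/n$ between $1$ and $p_*$. Away from $p_*$, the coefficients in (23) would vary along the table, and a new estimate would be needed in place of (24).
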